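\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Iterative classification of binary data can approximate\\ any finite accuracy curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers that use only one-bit measurements are cheap to run and simple enough to analyze. Molitor and Needell improved one such classifier by repeatedly feeding its class scores back in as data, and proved for several planar two-class models that later applications benefit from earlier ones. We show that no such guarantee holds in general. Fix the number of levels of the method, a tolerance $\varepsilon$, and any finite sequence in $[0,1]$. We construct a finitely supported planar distribution, with $O(1/\varepsilon)$ classes and Bayes error at most $\varepsilon$, on which the training and test accuracies of successive applications follow this sequence to within $\varepsilon$. This holds with high probability once the training set and the number $m$ of measurements are large enough. After $\log m$ applications, all points have identical scores. Three classes suffice for sequences in $[1/2,1]$, and then no homogeneous linear classifier of the scores beats the prescribed values by more than $\varepsilon$. With two classes the scores behave differently. If the inputs to an application are nonzero score vectors and one of the hyperplanes it uses has training error $\varepsilon$, then some linear classifier of the output has training error at most $7\sqrt{\varepsilon}$. The square root is optimal among bounds that do not depend on the number of levels.
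\end{abstract}

\section{Introduction}
We study what repeated application can do to a classifier that sees only the signs of random linear measurements. The classifier is the simple classification method for binary data (SCB) of Needell, Saab and Woolf \cite{NSW}; see also the survey \cite{survey}. It cuts the data with tuples of at most $L$ random hyperplanes and scores each class by its share of the cells containing a given point. Molitor and Needell \cite{MN} proposed an iterative version (ISCB), in which the score vectors from one application are the data for the next. They compare the method to boosting \cite{FS} and to neural networks, and a similar feedback of class scores drives deep forests \cite{ZF,ABS}.

The evidence in \cite{MN} suggests that iteration is safe. In the experiments, accuracy typically rises for a few applications and then levels off. The declines seen for a variant of the method are attributed to overfitting. The theory treats two planar classes and one level. It shows that perfect classification persists for equal point masses and for symmetric data, and it bounds the angle between two wedges after one application. The symmetric case is offered in \cite[Section 5.3]{MN} as a reason to expect that a good application will be followed by another. It is natural to ask how much of this survives for general data, at least when levels, measurements and training points are plentiful.

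\subsection{Contribution}
We show that the accuracies of successive applications obey no general law. Fix $H\ge2$, a number of levels $L$, a tolerance $\varepsilon$ and targets $a_1,\dots,a_T\in[1/H,1]$. Theorem~\ref{thm:main} gives a planar distribution with $2H-1$ classes and Bayes error at most $\varepsilon$ that has the following behavior, with high probability, for all large $m$ and all large training samples.
\begin{itemize}
\item Application $k$ has accuracy within $\varepsilon$ of $a_k$ for $k\le T$, and within $\varepsilon$ of $1/H$ for every $k>T$.
\item From application $\log m$ onward, all points have the same score vector.
\end{itemize}
Thus SCB can be $99\%$ accurate while every later application is at most $1\%$ accurate. The accuracy can also stay flat for any prescribed time and then jump. Training and test accuracy follow the same curve, so overfitting is not the cause. The distribution does not depend on $m$, so more measurements do not help.

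We then consider the proposal of \cite[Section 6]{MN} to pass the scores to another classifier. With three classes, no homogeneous linear classifier of the scores beats the prescribed curve by more than $\varepsilon$ during the first $T$ applications (Theorem~\ref{thm:linear}). Three is the smallest number of classes for which one application can lose a good linear split in this way. For two classes with nonzero input scores, a hyperplane that is used by the application and has training error $\varepsilon$ always leaves a linear classifier of the output with training error at most $7\sqrt\varepsilon$ (Theorem~\ref{thm:two}).

Our examples are worst-case constructions. They lie in a narrow wedge, carry a little label noise, have small score margins, and require $m$ to be large in terms of the distribution. They limit extensions of the results in \cite{MN} and contradict none of them.

The form of Theorem~\ref{thm:main} follows Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS}, who prescribe the convergence curve of GMRES, and Chen, Min, Belkin and Karbasi \cite{CMBK}, who prescribe the ascents and descents of the risk of overparametrized linear regression. Nonmonotone behavior is also known as a function of the sample size \cite{LVM} and of the training time \cite{GGY}. These works concern other algorithms, and we know of no earlier result of this kind for ISCB. Our proofs borrow two classical devices, the Crofton measure on hyperplanes and the covering argument behind the one-dimensional maximal inequality.

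\subsection{Organization}
Section~\ref{sec:alg} recalls SCB and ISCB. Section~\ref{sec:theory} builds the distribution, follows it through all applications, and ends with the main theorem. Section~\ref{sec:linear} treats linear classifiers of the scores. Two calculations are deferred to Appendix~\ref{sec:app}.

\section{Classification using binary data}\label{sec:alg}
Let $\mu$ be a finitely supported distribution of points with labels in $\{1,\dots,G\}$, and let $\hat\mu$ be the empirical distribution of the training set. For a set $S$ of points, $\mu(S)\in\RR^G$ denotes its vector of class masses. The \emph{mass} of $S$ is the sum of these entries, and its \emph{composition} is $\mu(S)$ divided by its mass. We write $|\cdot|$ for the Euclidean norm, and logarithms are natural.

\subsection{SCB}
The membership function of \cite{NSW} assigns to a composition $p$ the vector $\varphi(p)$ with entries
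\[
\varphi_g(p)=p_g\sum_{j=1}^G|p_g-p_j|.
\]
We apply $\varphi$ to mass vectors by first normalizing them. SCB draws $m$ hyperplanes through the origin with independent standard Gaussian normals. For each level $\ell=1,\dots,L$ it draws $m$ independent uniformly random sets of $\ell$ of these hyperplanes, called \emph{tuples}. The \emph{cell} $C_\tau(x)$ is the set of points having the same signs as $x$ on the tuple $\tau$. The score of $x$ is
\[
\tilde r(x)=\frac1{Lm}\sum_\tau\varphi\bigl(\hat\mu(C_\tau(x))\bigr),
\]
and the predicted class is the index of its largest entry. Ties go to the smallest index. In our examples every point in the support of $\mu$ occurs in the training set, so no cell is empty.

\subsection{ISCB}
The first application of ISCB is SCB, with scores $\tilde r_1$. Application $k\ge2$ runs SCB with fresh randomness on the points $\tilde r_{k-1}(x)\in\RR^G$ and their original labels, and returns $\tilde r_k$. As suggested in \cite{MN}, its normals are conditioned to have entries of both signs. Any hyperplane that separates two nonnegative vectors almost surely has this property. The conditioning therefore multiplies the density of such hyperplanes by
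\[
\chi=(1-2^{1-G})^{-1},
\]
which is at most $4/3$ when $G\ge3$. We put $\chi_1=1$ and $\chi_k=\chi$ for $k\ge2$. The \emph{test} and \emph{training accuracies} of application $k$ are the probabilities of a correct prediction under $\mu$ and $\hat\mu$.

\section{Theoretical analysis}\label{sec:theory}
The data will be a chain of points, which we call \emph{atoms}, whose majority labels cycle through $H$ common classes. The share of $H-1$ further rare classes drifts slowly along the chain. This drift stretches the scores into a thin needle that runs parallel to all the decision boundaries between common classes. The random hyperplanes of the next application mostly see position along the needle, while the predictions depend only on position across it. Each application shrinks each part of the needle by a factor that we can choose. The transverse position of a part is then a sum of exponentials in $k$, and we prescribe it by interpolation.

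Fix $H\ge2$, $G=2H-1$, $L,T\ge1$, $\varepsilon\in(0,1)$ and $a_1,\dots,a_T\in[1/H,1]$. Put $a_k=1/H$ for $k>T$, and let
\[
q=\varepsilon/10,\qquad T'=T+21.
\]
We first choose an integer $J\ge1/q$, large in terms of $H,L,q$ only. We then choose a large integer $n$ and set
\[
\kappa=n^{-1/4},\qquad \alpha=n^{-2/3},\qquad \beta=n^{-12}\kappa^T.
\]
Finally, $m$ is large in terms of $n$. The symbols $O(\cdot)$, $o(\cdot)$ and $\asymp$ refer to $n\to\infty$. Their constants, and constants written $c>0$, may depend on everything chosen before $n$, but not on $n$ or $m$. Constants written $C_n$ may also depend on $n$.

\subsection{Coordinates for the scores}
Call the classes $1,\dots,H$ \emph{common} and the others \emph{rare}. Indices of common classes are read modulo $H$. Let $p(u)$ be the composition with common entries $(1-u)/H$ and rare entries $u/(H-1)$. Write $p^\circ=p(q)$ and $p'=dp/du$. Let $V$ be the space of vectors that are supported on the common classes and have sum zero. For $\sigma\in V$ and $g\le H$, put $A_g(\sigma)=\sum_{j\le H}|\sigma_g-\sigma_j|$, and let $\bar A(\sigma)\in V$ be obtained by subtracting the mean of these $H$ numbers.

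For $u$ near $q$ and small $\delta\ge0$, the composition $p=p(u)+\delta\sigma$ satisfies
\begin{equation}\label{eq:phi}
\varphi_g(p)=
\begin{cases}
p_g\bigl(\delta A_g(\sigma)+(H-1)p_g-u\bigr),& g\le H,\\[2pt]
\frac{u}{H-1}\bigl(1-u-\frac{Hu}{H-1}\bigr),& g>H.
\end{cases}
\end{equation}
At $\delta=0$, the ratio of a rare entry to a common entry is
\begin{equation}\label{eq:ratio}
\Bigl(\frac H{H-1}\Bigr)^2\frac u{1-u}.
\end{equation}
This is at most $4/9$ at $u=q$, so a score near $\varphi_*=\varphi(p^\circ)$ never predicts a rare class.

Only the direction of a score matters. With $e_*=\varphi_*/|\varphi_*|$, we record the direction of $r$ by
\[
z(r)=\frac r{\langle r,e_*\rangle}-e_*\in e_*^\perp .
\]
Let $e_X\in e_*^\perp$ be a unit vector that is constant on the common classes and constant on the rare classes. Decompose $z\in e_*^\perp$ orthogonally as $z=X(z)e_X+Y(z)$. Thus $Y$ subtracts the mean within each of the two groups of classes. A score $r$ near $\varphi_*$ predicts the common class at which $Y(z(r))$ is largest.

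The derivative of $z$ at $\varphi_*$ is $\Pi r=(r-\langle r,e_*\rangle e_*)/|\varphi_*|$. Define
\[
\Phi=\frac{L+1}{2\pi}\,\Pi\varphi,\qquad \Phi_X=X(\Phi),\qquad \Phi_Y=Y(\Phi).
\]
We use three properties of $\Phi$.
\begin{enumerate}
\item[(P1)] $\Phi$ is Lipschitz on compositions, $\Phi(p^\circ)=0$, and $\Phi_Y(p(u))=0$ for all $u\in[0,1]$. Permuting the common classes fixes $\Phi_X$ and permutes the entries of $\Phi_Y$.
\item[(P2)] The derivative of $\Phi_X(p(u))$ at $u=q$ is nonzero, because that of \eqref{eq:ratio} is nonzero.
\item[(P3)] Fix $\sigma\in V$. In the range of \eqref{eq:phi}, $\Phi(p(u)+\delta\sigma)$ is a polynomial in $(u,\delta)$, and so is $\Phi_Y/\delta$. The latter takes values in $V$, and its value at $(q,0)$ is $c_0(\bar A(\sigma)+\rho\sigma)$, where $c_0>0$ depends only on $H,L,q$ and
\[
\rho=2(H-1)-\frac{qH}{1-q}>H-2.
\]
\end{enumerate}

\subsection{Choosing the masses}
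The atoms are numbered $0,\dots,N$, and \emph{gap} $i$ joins atoms $i-1$ and $i$. We specify the masses by saying what lies to the left of each gap.

Consider a gap whose left side has mass vector $tp^\circ+\delta\sigma+Up'$, where $t\in[q/8,1-q/8]$, $\sigma\in V$ is fixed, and the total mass vector is $p^\circ$. The two sides have compositions
\[
p^-=p\Bigl(q+\frac Ut\Bigr)+\frac\delta t\,\sigma,\qquad
p^+=p\Bigl(q-\frac U{1-t}\Bigr)-\frac\delta{1-t}\,\sigma .
\]
By (P2), (P3) and the implicit function theorem, for small $\delta,\lambda\ge0$ the equation
\begin{equation}\label{eq:lambda}
\Phi_X(p^+)-\Phi_X(p^-)=\lambda
\end{equation}
has a smooth solution $U=U_\sigma(t,\delta,\lambda)$ with $U_\sigma(t,0,0)=0$. Hence $U$ and $\partial_tU$ are $O(\delta+\lambda)$. The function $U_\sigma$ does not change when the common entries of $\sigma$ are permuted. With this choice of $U$, the vectors $y^\pm=\Phi_Y(p^\pm)\in V$ satisfy
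\begin{equation}\label{eq:y}
y^+=c_0\delta\Bigl(\frac{\bar A(\sigma)-\rho\sigma}{1-t}+o(1)\Bigr),\qquad
y^+-y^-=c_0\delta\Bigl(\frac{(2t-1)\bar A(\sigma)-\rho\sigma}{t(1-t)}+o(1)\Bigr).
\end{equation}
Here the error terms and their $t$-derivatives tend to zero uniformly as $\delta,\lambda\to0$.

We need two families of vectors in $V$. For common classes $l$ and $g$, put
\[
f_l(g)=\mathbf 1_{\{g=l\}}-\frac1H,\qquad \sigma_l(g)=\frac{H-1}2-\bigl((l-g)\bmod H\bigr).
\]
Then $\sigma_l-\sigma_{l-1}=Hf_l$ and $\bar A(f_l)=(H-2)f_l$.

Let $B=J(T'+1)$. Fix disjoint closed intervals $I_1<\dots<I_B$ in $[q/4,1-q/4]$, with lengths in $(0,1/J]$. They form $J$ consecutive groups. Each group consists of $T'$ \emph{control} intervals followed by one \emph{data} interval of length $(1-q)/J$. The gaps come in \emph{blocks}, as follows.
\begin{itemize}
\item A data interval $I_b$ carries $n+1$ gaps, at equally spaced values of $t$ that include its endpoints. Numbering them $l=0,\dots,n$, we give gap $l$ the parameters $\sigma=\sigma_l$ and $\delta=\delta^{(b)}:=(1-2q)|I_b|/(Hn)$.
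\item A control interval $I_b$ carries $H$ gaps, at equally spaced values of $t$ that include its endpoints. The $g$th has $\sigma=f_g$ and $\delta=1/n$.
\item Two \emph{guard} gaps, at $t=q/8$ and $t=1-q/8$, have $\delta=0$. Together they form block $B+1$.
\end{itemize}
Every gap in block $b$ uses $\lambda=2^b\kappa$ in \eqref{eq:lambda}. Number all gaps $1,\dots,N$ by increasing $t$. Write $b(i)$, $\delta_i$ and $y_i^\pm$ for the block and parameters of gap $i$, and $Q_i$ for the mass vector on its left. Note that $y_i^\pm=O(1/n)$, and that $y_i^\pm=0$ for the guards. With $Q_0=0$ and $Q_{N+1}=p^\circ$, define
\[
\mu^\circ(\{j\})=Q_{j+1}-Q_j,\qquad j=0,\dots,N.
\]

An atom is \emph{interior} to a block $b\le B$ if both adjacent gaps belong to that block. The interior atoms of block $b$ have total mass $|I_b|$. We call the interior atoms of data blocks \emph{data atoms}. The $l$th data atom of block $b$ has mass $|I_b|/n$ and composition
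\begin{equation}\label{eq:comp}
p^\circ+(1-2q)f_l+O(\kappa).
\end{equation}
Up to $O(\kappa)$, its share of class $l$ is $1-2q+q/H$, and its share of each other common class is $q/H$. Each remaining atom has mass $\asymp1$ and composition $p^\circ+O(\kappa)$, and these atoms have total mass $q$. So for large $n$, $\mu^\circ$ is a probability distribution with all entries positive, and its Bayes error is at most $3q$.

Two consequences of the construction will be used repeatedly.
\begin{enumerate}
\item[(M1)] A run of consecutive atoms with mass $t$ has mass vector $tp^\circ+O(\kappa)$.
\item[(M2)] For any set $S$ of atoms, the component of $\mu^\circ(S)$ in $V$ is a signed sum of the vectors $\delta\sigma$ of those gaps that have exactly one end in $S$. The rest of $\mu^\circ(S)$ is a multiple of some $p(u)$.
\end{enumerate}
From now on $\Phi(S)$ means $\Phi(\mu^\circ(S))$.

\subsection{Choosing the positions}
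We place atom $j$ at
\[
x_j=\Bigl(1,\ n^{-11}\sum_{i\le j}w_i\Bigr)\in\RR^2 ,
\]
where $w_i=1$ for gaps in data blocks and $w_i=n^4$ for the guards. The weights in control blocks will be $\asymp n$. We will see that the transverse position of atom $j$ after application $k\le T'$ is governed by
\begin{equation}\label{eq:F}
F_k(j)=\sum_{i\le j}2^{(k-1)b(i)}w_iy_i^++\sum_{i>j}2^{(k-1)b(i)}w_iy_i^- .
\end{equation}
This vector lies in $V$ and is $O(1)$. Across gap $i$ it changes by $2^{(k-1)b(i)}w_i(y_i^+-y_i^-)$. The next lemma says that, within a data block, these steps trace a small loop that visits the classes in the right order. Its proof is in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:loop}
Let $J$ be large in terms of $H,L,q$, and let $n$ be large. For each data block $b$ there are vectors $Z_{b,1},\dots,Z_{b,n}\in V$ of size $O(1/n)$ with two properties. The difference $Z_{b,l+1}-Z_{b,l}$ equals $y^+-y^-$ for gap $l$ of the block. Entry $l$ of $Z_{b,l}$ exceeds every other common entry by at least $c/n$.
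\end{lemma}

Suppose that $b$ is the $d$th data block. By Lemma~\ref{lem:loop}, the value of $F_k$ at its $l$th data atom is
\begin{equation}\label{eq:offset}
h_{k,d}+2^{(k-1)b}Z_{b,l},
\end{equation}
where the \emph{offset} $h_{k,d}\in V$ does not depend on $l$.

\begin{lemma}\label{lem:control}
Prescribe a vector in $V$, independent of $n$, for each $k\le T'$ and $d\le J$. For large $n$ there are control weights $w_i\asymp n$ for which the offsets $h_{k,d}$ equal these vectors.
\end{lemma}

\begin{proof}
At the $g$th gap of a control block, symmetry shows that $y^+$ and $y^+-y^-$ are multiples of $f_g$. By \eqref{eq:y} and $\rho>H-2$, both coefficients are negative and of size $\asymp1/n$. The vectors $f_g$ span $V$ and sum to zero, so every vector of size $O(1)$ in $V$ is a combination of the $-f_g$ with positive coefficients $\asymp1$. Hence weights $\asymp n$ in block $b$ can give either one of the sums
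\[
\Sigma_b=\sum_{b(i)=b}w_i(y_i^+-y_i^-),\qquad \Sigma_b^+=\sum_{b(i)=b}w_iy_i^+
\]
any prescribed value of size $O(1)$ in $V$.

For $d\ge2$, the difference $h_{k,d}-h_{k,d-1}$ equals $\sum_b2^{(k-1)b}\Sigma_b$, summed over the $T'$ control blocks of group $d$, plus an $O(1)$ term that involves no control weights. The matrix $(2^{(k-1)b})_{k,b}$ is an invertible Vandermonde matrix that does not depend on $n$. We can therefore give all these differences their prescribed values.

Once this is done, $h_{k,1}$ equals $\sum_{b\le T'}2^{(k-1)b}\Sigma_b^+$ plus a fixed $O(1)$ term. We set it in the same way, using the first group. This does not alter the differences.
\end{proof}

We apply Lemma~\ref{lem:control} with
\begin{equation}\label{eq:targets}
J_k=\Bigl\lfloor J\,\frac{Ha_k-1}{H-1}\Bigr\rfloor,\qquad
h_{k,d}=\begin{cases}0,& d\le J_k,\\ d\,f_1,& d>J_k.\end{cases}
\end{equation}
Finally, let $\mu$ be obtained from $\mu^\circ$ by adding $\beta f_1$ to the mass vector of atom $0$. We consider any training distribution $\hat\mu$ on the atoms with $\|\hat\mu-\mu\|_1\le\beta/n$. Let $\hat\varphi$ be the value of $\varphi$ on the whole training set, and put $z_*=z(\hat\varphi)$. By (P1) and (P3),
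\begin{equation}\label{eq:bias}
|z_*|=O(\beta),\qquad Y(z_*)=c_1\beta f_1+o(\beta)
\end{equation}
for a constant $c_1>0$. This small bias toward class $1$ will decide all late predictions.

\subsection{A single application}
Write $z_j^k=z(\tilde r_k(x_j))$ for $k\ge1$. In these coordinates, a Gaussian hyperplane becomes an affine hyperplane $\{\xi_0+\langle\xi,z\rangle=0\}$, where $\xi_0\in\RR$ and $\xi\in e_*^\perp$ are independent and standard Gaussian. The first application has the same form if we put $z_j^0=(n^{-11}\sum_{i\le j}w_i)e_X$.

Consider one application, with inputs $z_j$ and outputs $z_j'$. Put
\[
v_i=z_i-z_{i-1},\qquad v_i'=z_i'-z_{i-1}',\qquad D=\sum_i|v_i| .
\]
We call $|v_i|$ the \emph{length} of gap $i$. The input is \emph{admissible} if $D\le n^{-6}$ and $|z_j|\le n^{-6}$ for all $j$. A hyperplane \emph{crosses} a gap if it separates its two ends. We write $S_j$ for the set of atoms on the same side of the hyperplane as atom $j$.

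Let $\nu$ be the measure on hyperplanes under which $\xi$ is standard Gaussian and $\xi_0$ has $\sqrt{\pi/2}$ times Lebesgue measure. This is Crofton's measure, normalized so that the hyperplanes crossing gap $i$ have measure $|v_i|$. For an admissible input, a tuple rarely contains two hyperplanes that cross gaps. The number of levels then enters only through the factor $L+1$ in $\Phi$. The next lemma makes this precise and is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:step}
Suppose that the input to application $k$ is admissible and $m$ is large. Conditionally on the input, there is an event $\cE$ of probability $1-O(m^{-1/3})$ with the following properties.
\begin{enumerate}
\item[(a)] On $\cE$, no rare class is predicted, and $|z_j'-z_*|=O(D+m^{-1/3})$ for all $j$.
\item[(b)] On $\cE$, outside an event of probability $C_n/(m|v_i|)$,
\[
v_i'=\chi_k\int\bigl(\Phi(S_i)-\Phi(S_{i-1})\bigr)\,d\nu+O(n^{-6}|v_i|).
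\]
\item[(c)] On $\cE$, outside an event of probability $C_n/(mD)$,
\[
z_j'=z_*+\chi_k\int\Phi(S_j)\,d\nu+O(n^{-6}D).
\]
\item[(d)] We have
\[
\E\bigl[|v_i'|\mathbf 1_{\cE}\bigr]\le\chi_k\int|\Phi(S_i)-\Phi(S_{i-1})|\,d\nu+O(n^{-6}|v_i|).
\]
Moreover, atoms $i-1$ and $i$ receive different scores with probability at most $m|v_i|$.
\end{enumerate}
\end{lemma}

Call gap $i$ \emph{flat} if $|Y(v_i)|\le\alpha X(v_i)$. Gaps of length zero are flat. Call a hyperplane \emph{shallow} if $|X(\xi)|\le2\alpha|\xi|$, and \emph{steep} otherwise. Shallowness has probability $O(\alpha)$ and is independent of $|\xi|$. For a shallow hyperplane and a flat gap we have $|\langle\xi,v_i\rangle|\le3\alpha|\xi||v_i|$. Therefore
\begin{equation}\label{eq:shallow}
\nu\{\text{shallow hyperplanes crossing gap }i\}=
\begin{cases}O(\alpha|v_i|)&\text{always},\\ O(\alpha^2|v_i|)&\text{if the gap is flat}.\end{cases}
\end{equation}
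For a steep hyperplane, let $\psi(z)=\pm(\xi_0+\langle\xi,z\rangle)/|\xi|$, with the sign of $X(\xi)$. The function $\psi$ is $1$-Lipschitz and vanishes on the hyperplane, and
\begin{equation}\label{eq:steep}
\psi(z_i)-\psi(z_{i-1})\ge\alpha X(v_i)\ge\tfrac12\alpha|v_i|\qquad\text{for every flat gap }i.
\end{equation}

\begin{lemma}\label{lem:flat}
Suppose that gap $i$ is flat and has positive length, and that the gaps that are not flat have total length at most $\alpha^2|v_i|$. If the estimate in Lemma~\ref{lem:step}(b) holds, then gap $i$ is flat in the output, and
\[
|v_i'|=\chi_k2^{b(i)}\kappa\,|v_i|\bigl(1+O(n^{-13/12})\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:steep}, the sign of $\psi$ can change across a flat gap only from negative to positive. So a steep hyperplane that crosses only flat gaps crosses at most one gap. With \eqref{eq:shallow} and the hypothesis, this shows that the hyperplanes crossing gap $i$ and some other gap have measure $O(\alpha^2|v_i|)$. A hyperplane that crosses only gap $i$ has the two sides used in \eqref{eq:lambda}. Hence
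\[
v_i'=\chi_k|v_i|\bigl(2^{b(i)}\kappa\,e_X+y_i^+-y_i^-+O(\alpha^2)\bigr).
\]
The relative error in $X(v_i')$ is $O(\alpha^2/\kappa)=O(n^{-13/12})$. Also $|Y(v_i')|/X(v_i')=O(n^{-3/4})$, which is less than $\alpha$ and changes the length by a factor $1+O(n^{-3/2})$.
\end{proof}

\subsection{The first $T'$ applications}
Write $v_i^k=z_i^k-z_{i-1}^k$ and $\theta_k=n^{-11}\kappa^k\chi_1\cdots\chi_k$.

\begin{lemma}\label{lem:early}
With probability at least $1-C_nm^{-1/3}$, the following holds for all $1\le k\le T'$. No rare class is predicted, the output of application $k$ is admissible, all its gaps are flat, and
\begin{align}
|v_i^k|&=\theta_k2^{kb(i)}w_i\bigl(1+O(n^{-13/12})\bigr),\label{eq:len}\\
Y(z_j^k)&=Y(z_*)+\frac{\theta_k}\kappa\bigl(F_k(j)+O(n^{-13/12})\bigr).\label{eq:height}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $k$. The initial configuration is admissible, satisfies \eqref{eq:len} with $k=0$, and has $Y=0$ at every atom. At each step the gap lengths are bounded below in terms of $n$. So all the estimates in Lemma~\ref{lem:step}(a)--(c) hold outside an event of probability $C_nm^{-1/3}$. Lemma~\ref{lem:flat} gives flatness and \eqref{eq:len}. The total length is $O(n^{-7})$, so Lemma~\ref{lem:step}(a) and \eqref{eq:bias} give admissibility.

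It remains to prove \eqref{eq:height}. Put $\theta=\theta_{k-1}$ and consider the input to application $k$. Its total length is $D\asymp n^4\theta$, each guard has length $\asymp D$, and the other gaps have total length $O(n\theta)$. The $Y$-parts of any two atoms differ by at most $\zeta=O(\theta/\kappa)$. Fix $j$, and let $y_{ij}$ be $y_i^+$ for $i\le j$ and $y_i^-$ for $i>j$. We compare
\begin{equation}\label{eq:compare}
\int\Phi_Y(S_j)\,d\nu\qquad\text{with}\qquad \sum_i|v_i|y_{ij}=\int\sum_{i\text{ crossed}}y_{ij}\,d\nu .
\end{equation}
The integrands agree on hyperplanes that cross at most one gap. All other hyperplanes are shallow, and we split them into two kinds.

First suppose that the hyperplane separates atom $0$ from atom $N$, and let $M$ be the number of gaps other than guards that it crosses. Each side has mass at least $q/8$. By (M2) and (P1), $\Phi_Y(S_j)=O(M/n)$. The second integrand is also $O(M/n)$. By \eqref{eq:shallow}, the integral of $M$ over shallow hyperplanes is $O(\alpha^2n\theta)$. This kind therefore contributes $O(n^{-4/3}\theta)$ to both integrals.

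Now suppose that atoms $0$ and $N$ lie on one side and some atom $j'$ lies on the other. Then $\xi$ has inner products of opposite signs with $z_{j'}-z_0$ and $z_N-z_{j'}$. Both vectors have $X$-part at least $cD$ and $Y$-part of norm at most $\zeta$. Hence $|X(\xi)|/|\xi|=O(\zeta/D)$. Given such a $\xi$, the number $\xi_0$ must lie in an interval of length $O(\zeta|\xi|)$. These hyperplanes have measure $O(\zeta^2/D)=O(n^{-7/2}\theta)$, and both integrands are $O(1)$.

So the two sides of \eqref{eq:compare} differ by $O(n^{-4/3}\theta)$. By \eqref{eq:len} for $k-1$, the right side is $\theta(F_k(j)+O(n^{-13/12}))$. The error in Lemma~\ref{lem:step}(c) is $O(n^{-2}\theta)$. Since $\chi_k\theta=\theta_k/\kappa$, we obtain \eqref{eq:height}.
\end{proof}

\subsection{All later applications}
The gaps keep shrinking. When a gap has length near $1/m$, few hyperplanes cross it, and it need not remain flat. We must rule out the possibility that this randomness sorts the classes and restarts their separation. The blocks shrink at different rates, so they reach this scale one at a time. A single block is too light to change the composition of either side of a steep hyperplane by much.

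\begin{lemma}\label{lem:late}
With probability at least $1-C_nm^{-1/(2n)}$, every application $k>T'$ predicts class $1$ at every atom, and $\tilde r_k(x_j)=\hat\varphi$ for all $j$ and all $k\ge\log m$.
\end{lemma}

\begin{proof}
Put $\Lambda=\log m$ and $\eta=1/n$. For $1\le b\le B+1$, let
\[
\gamma_b=-\log(\chi2^b\kappa),\qquad k_b=\Bigl\lfloor\frac{(1-3\eta)\Lambda}{\gamma_b}\Bigr\rfloor,\qquad k_b'=k_b+\lceil9\eta\Lambda\rceil+1 .
\]
We have $\gamma_b\asymp\log n$ and $\gamma_b-\gamma_{b+1}=\log2$. So, for large $n$ and then large $m$,
\begin{equation}\label{eq:windows}
k_b'\gamma_{b+1}\le\Bigl(1-\frac{\log2}{\gamma_b}\Bigr)\Lambda+(9\eta\Lambda+2)\gamma_{b+1}\le(1-10\eta)\Lambda\qquad(b\le B).
\end{equation}
It follows that $T'\le k_1<k_1'\le k_2<\dots\le k_{B+1}<k_{B+1}'\le\Lambda-1$.

Let $D_b^k$ be the total length of block $b$ after application $k$. We show by induction on $k$, for $T'\le k\le k_{B+1}'$, that with high probability the configuration is admissible and each block $b$ satisfies the following.
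\begin{enumerate}
\item[(I1)] If $k\le k_b$, its gaps are flat and satisfy $|v_i^k|\le|v_i^{T'}|$ and $\bigl|\log|v_i^k|+k\gamma_b\bigr|\le C_n+\eta k$.
\item[(I2)] If $k_b\le k<k_b'$, then $D_b^k\le e^{-(k-k_b)}m^{-1+7\eta}$.
\item[(I3)] If $k\ge k_b'$, then $D_b^k=0$.
\end{enumerate}
Lemma~\ref{lem:early} starts the induction and fixes the constant in (I1). Let $\Omega_k$ be the event that its conclusions hold, and that these statements and the events $\cE$ hold through application $k$.

\emph{Consequences of the hypothesis.} For large $m$ we have $C_n+\eta k\le2\eta\Lambda$. So a gap covered by (I1) has length at least $m^{-1+\eta}$, and
\begin{equation}\label{eq:start}
D_b^{k_b}\le m^{-1+6\eta}.
\end{equation}
By \eqref{eq:windows}, we also have
\begin{equation}\label{eq:long}
|v_i^k|\ge m^{-1+8\eta}\qquad\text{whenever }b(i)>b\text{ and }k\le k_b'.
\end{equation}
The total length is at most $O(n^4\theta_{T'})+m^{-1/2}$, which is $O(n^{-1/4}\beta)$ because $T'=T+21$. By Lemma~\ref{lem:step}(a), on $\cE$ every output of application $k+1$ is then within $o(\beta)$ of $z_*$. By \eqref{eq:bias}, it predicts class $1$ everywhere. Its output is also admissible, since $N\beta=o(n^{-6})$.

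\emph{Blocks with $k<k_b$.} Gaps that are not flat belong to a single block of smaller index, which is covered by (I2). By \eqref{eq:long}, the hypothesis of Lemma~\ref{lem:flat} holds for large $m$. The relative error in that lemma is $o(\eta)$. Hence (I1) persists on $\cE$, outside an event of probability $C_nm^{-\eta}$.

\emph{The block with $k_b\le k<k_b'$, if there is one.} We claim that each of its gaps satisfies
\begin{equation}\label{eq:contract}
\E\bigl[|v_i^{k+1}|\mathbf 1_{\cE}\bigr]\le e^{-1}|v_i^k|,
\end{equation}
conditionally on the past, on $\Omega_k$.

Suppose first that $b\le B$, and take a steep hyperplane crossing gap $i$. Then $|\psi|\le D_b^k\le m^{-1+7\eta}$ at both ends of block $b$. All gaps outside the block are flat, so $\psi$ is nondecreasing along the atoms before the block, and also along those after it. By \eqref{eq:steep} and \eqref{eq:long}, $\psi$ increases by at least $\frac12\alpha m^{-1+8\eta}$ across each guard. Thus $\psi(z_0^k)<0<\psi(z_N^k)$, and each side has mass at least $q/8$.

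Each side consists of at most two runs of atoms, together with some interior atoms of block $b$, which have mass at most $1/J$. By (M1), its composition is within $16/(qJ)+O(\kappa)$ of $p^\circ$. If $J$ is large in terms of $H,L,q$, then (P1) gives $|\Phi|\le1/10$ on both sides. Shallow hyperplanes contribute $O(\alpha|v_i^k|)$ by \eqref{eq:shallow}. Lemma~\ref{lem:step}(d) now bounds the left side of \eqref{eq:contract} by $(4/15+o(1))|v_i^k|$, which proves the claim for $b\le B$.

If $b=B+1$, all other gaps have length zero. Each side of any hyperplane is then a union of some of the runs $\{0\}$, $\{1,\dots,N-1\}$ and $\{N\}$. So $\Phi=O(\kappa)$ on both sides by (M1), and \eqref{eq:contract} follows again.

Iterating \eqref{eq:contract} from \eqref{eq:start} gives
\[
\E\bigl[D_b^{k+1}\mathbf 1_{\Omega_k\cap\cE}\bigr]\le e^{-(k+1-k_b)}m^{-1+6\eta}.
\]
By Markov's inequality, (I2) persists outside an event of probability $m^{-\eta}$. At $k=k_b'-1$, (I2) gives $D_b^k\le m^{-1-2\eta}$. By Lemma~\ref{lem:step}(d), the next application makes the length of the block zero outside an event of probability $m^{-2\eta}$. A gap of length zero keeps length zero, so (I3) persists.

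This completes the induction. There are at most $\Lambda$ steps, so the total failure probability is at most $C_n\Lambda m^{-\eta}$. After application $k_{B+1}'$ all scores lie on one ray. No later hyperplane separates any atoms, so all later scores equal $\hat\varphi$, which predicts class $1$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $H\ge2$, $L,T\ge1$, $\varepsilon\in(0,1)$ and $a_1,\dots,a_T\in[1/H,1]$, and put $a_k=1/H$ for $k>T$. There are a finitely supported distribution $\mu$ on $\RR^2\times\{1,\dots,2H-1\}$ with Bayes error at most $\varepsilon$, and constants $\delta_*,c_*,C_*>0$, with the following property. Suppose that the training distribution $\hat\mu$ lies on the support of $\mu$ and $\|\hat\mu-\mu\|_1\le\delta_*$. Run ISCB with $L$ levels and $m$ measurements. Then, with probability at least $1-C_*m^{-c_*}$,
\begin{enumerate}
\item[(i)] for every $k\ge1$, the training and test accuracies of application $k$ are within $\varepsilon$ of $a_k$;
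\item[(ii)] for every $k>T+21$, application $k$ predicts the same class at all points of the support;
\item[(iii)] for every $k\ge\log m$, the score $\tilde r_k$ is constant on the support.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mu$ as constructed above, with $\delta_*=\beta/n$ and $c_*=1/(2n)$. By enlarging $C_*$ we may assume that $m$ is large. Accuracies under $\mu^\circ$, $\mu$ and $\hat\mu$ differ by $O(\beta)$, so we work with $\mu^\circ$. Lemma~\ref{lem:late} gives (ii) and (iii). It also gives (i) for $k>T'$, since class $1$ has mass $(1-q)/H$.

Let $k\le T'$, and combine \eqref{eq:offset}, \eqref{eq:targets} and \eqref{eq:height}. If $d\le J_k$, then $k\le T$, and so $\beta\le(\kappa/n)(\theta_k/\kappa)$. At the $l$th data atom of the $d$th data block we get
\begin{equation}\label{eq:on}
Y(z^k)=\frac{\theta_k}\kappa\bigl(2^{(k-1)b}Z_{b,l}+o(1/n)\bigr).
\end{equation}
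By Lemma~\ref{lem:loop}, this atom receives its majority class $l$. If $d>J_k$, we get
\[
Y(z^k)=Y(z_*)+\frac{\theta_k}\kappa\bigl(d\,f_1+o(1)\bigr).
\]
In both summands, entry $1$ is strictly the largest common entry. So the atom receives class $1$.

The data blocks have equal mass, and the atoms that are not data atoms have mass $q$. By \eqref{eq:comp}, the accuracy is within $3q+o(1)$ of
\[
\frac{J_k}J+\Bigl(1-\frac{J_k}J\Bigr)\frac1H .
\]
This number is within $1/J\le q$ of $a_k$. Since $q=\varepsilon/10$, (i) follows.
\end{proof}

An i.i.d.\ sample from $\mu$ satisfies the hypothesis on $\hat\mu$ with probability tending to one as its size grows. To follow an arbitrary finite sequence in $[0,1]$, take $H=\lceil2/\varepsilon\rceil$, raise the targets below $1/H$ to $1/H$, and apply the theorem with tolerance $\varepsilon/2$.

\section{The scores as input to a linear classifier}\label{sec:linear}
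One may hope that a poor application still leaves scores from which a better rule can recover the labels. Theorem~\ref{thm:main}(iii) excludes this for $k\ge\log m$, whatever the rule. For the early applications we consider \emph{homogeneous linear classifiers}, meaning rules of the form $r\mapsto\argmax_g\langle\omega_g,r\rangle$. The vectors $\omega_g$ may depend on the data and on the run of the algorithm.

\subsection{Three classes}

\begin{theorem}\label{thm:linear}
For $H=2$, the following can be added to the conclusions of Theorem~\ref{thm:main}. For every $k\le T$, every homogeneous linear classifier of $\tilde r_k$ has training and test accuracy at most $a_k+\varepsilon$.
\end{theorem}

\begin{proof}
Here $e_*^\perp$ is a plane, with horizontal coordinate $X$ and vertical coordinate $Y$. Let $S$ be the set of atoms with $\langle\omega_1-\omega_2,\tilde r_k\rangle\ge0$. Atoms that receive class $1$ lie in $S$, and atoms that receive class $2$ do not. By (M2), the accuracy under $\mu^\circ$ is at most
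\begin{equation}\label{eq:lin}
q+\frac{1-q}2+\mu^\circ(S)_1-\mu^\circ(S)_2\ \le\ \frac{1+q}2+\sum_i\delta_i ,
\end{equation}
where the sum is over gaps with exactly one end in $S$. These gaps, viewed as segments, all meet one line. Control gaps contribute $O(1/n)$ to the sum, and each data block contributes at most $1/(2J)$.

By Lemma~\ref{lem:early}, each data block lies in a horizontal strip of height $O(\theta_k/(\kappa n))$. The strips of blocks with different offsets are at distance at least $c\theta_k/\kappa$. All data blocks together have horizontal extent $O(n\theta_k)$.

Suppose that the line meets two data blocks with different offsets. Then it is vertical or has slope at least $c/(\kappa n)$ in absolute value, so it passes through each strip within a horizontal distance $O(\theta_k)$. Each gap of a data block advances horizontally by $\asymp\theta_k$. The line therefore meets $O(1)$ gaps in each block, and the sum in \eqref{eq:lin} is $O(1/n)$.

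Otherwise, by \eqref{eq:targets}, the line meets at most $\max(J_k,1)$ data blocks. In both cases \eqref{eq:lin} is at most
\[
\frac{1+q}2+\frac{J_k+1}{2J}+o(1)\le a_k+q+o(1).\qedhere
\]
\end{proof}

Take $a_1=1$ and $a_2=1/2$. By \eqref{eq:on}, every line close enough to $\{Y=0\}$ classifies the input to the second application with error at most $\varepsilon$. The required closeness does not depend on $m$. So, with probability tending to one, the second application uses such a hyperplane. Nevertheless, every homogeneous linear classifier of its output has error at least $1/2-\varepsilon$.

\subsection{Two classes}
With two classes, the directions of the scores form a line, and there is no room for a needle parallel to the decision boundary. The next theorem shows that the loss just described is then impossible. Its first assertion holds for every $L$ and $m$ and every choice of hyperplanes and tuples.

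\begin{theorem}\label{thm:two}
Let $G=2$, and let the inputs to an application be nonzero vectors in the closed positive quadrant of $\RR^2$. Suppose that a hyperplane occurring in one of the tuples has training error $\varepsilon\ge0$ when one class is assigned to each of its sides. Then some homogeneous linear classifier of the output scores has training error at most $7\sqrt\varepsilon$. No bound of the form $o(\sqrt\varepsilon)$ holds uniformly in $L$.
\end{theorem}

\begin{proof}
We may assume that $\lambda=\sqrt\varepsilon<1/7$. Put $s_0=1-2\lambda$. Identify inputs on the same ray and order them by angle, so that every cell is an interval. Let the given hyperplane assign class $2$ to its left side $\mathcal L$ and class $1$ to its right side $\mathcal R$.

For a cell $C$ with composition $p$, put $s(C)=p_1-p_2$. Then $\varphi_1-\varphi_2=s|s|$ and $\varphi_1+\varphi_2=|s|$. The direction of a nonzero output score is therefore determined by
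\[
y(x)=\frac{\tilde r(x)_1-\tilde r(x)_2}{\tilde r(x)_1+\tilde r(x)_2}=\frac{\sum_\tau s(C_\tau(x))\,|s(C_\tau(x))|}{\sum_\tau|s(C_\tau(x))|},
\]
and thresholds on $y$ are homogeneous linear classifiers.

We discard two sets of points. The first is the union of all intervals in which the given hyperplane misclassifies more than a fraction $\lambda$ of the mass. A minimal subfamily with the same union covers each point at most twice, so this set has mass at most $2\varepsilon/\lambda=2\lambda$. It is empty if $\varepsilon=0$. The second set consists of those $x$ for which the points between $x$ and the hyperplane, including $x$, have mass at most $2\lambda$. It has mass at most $4\lambda$.

Let $x\in\mathcal L$ be a remaining point, and let $C$ be a cell containing it. If $C\subseteq\mathcal L$, then $s(C)\le-s_0$. Otherwise $C$ contains all points between $x$ and the hyperplane. It then has class $2$ mass greater than $2\lambda-\varepsilon\ge\lambda$, so $s(C)<s_0$. The first case occurs for at least one tuple. Hence $x$ has a nonzero score and $y(x)<s_0$. In the same way, let $x'\in\mathcal R$ be a remaining point. Its cells $C'$ satisfy $s(C')>-s_0$, with $s(C')\ge s_0$ if $C'\subseteq\mathcal R$, and $y(x')>-s_0$.

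We claim that $y(x)<y(x')$. This is clear if $y(x)\le-s_0$, so let $y_0=y(x)\in(-s_0,s_0)$ and put $f(s)=|s|(s-y_0)$. Separating the cases $s\le y_0$ and $s>y_0$, we find
\[
f(s)<s_0(s_0-y_0)\le f(s')\qquad\text{if }s<s_0\le s'.
\]
Symmetrically, $f(s)<f(s')$ if $s\le-s_0<s'$. If a tuple puts $x$ and $x'$ into different cells $C$ and $C'$, then $C\subseteq\mathcal L$ or $C'\subseteq\mathcal R$, and so $f(s(C))<f(s(C'))$. At least one tuple does this. Therefore
\[
\sum_\tau f(s(C_\tau(x')))>\sum_\tau f(s(C_\tau(x)))=0,
\]
which means that $y(x')>y_0$. So some threshold on $y$ agrees with the given hyperplane on all remaining points. Its error is at most $\varepsilon+6\lambda\le7\sqrt\varepsilon$.

For the last assertion, fix $0<a<1/8$. Take four rays in the open quadrant whose mass vectors, in angular order, are
\[
(0,\ \tfrac12-a-8a^2),\qquad(0,\ a),\qquad(\tfrac12-a,\ 0),\qquad(a,\ 8a^2).
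\]
A hyperplane between the two middle rays has error $\varepsilon=8a^2$. Keep the two outer angular gaps fixed. Choose $L$ large, then the middle gap small, and then $m$ large. With high probability some tuple contains a hyperplane in the middle gap, while all but an arbitrarily small fraction of the tuples have the cells $\{1\}$, $\{2,3\}$ and $\{4\}$. The four values of $y$ are then arbitrarily close to
\[
-1,\qquad1-4a,\qquad1-4a,\qquad\frac{1-8a}{1+8a}.
\]
So the fourth score lies strictly between the first two in angle. A homogeneous linear classifier either gives the fourth ray class $2$, or gives one of the first two rays class $1$. Its error is at least $a=\sqrt{\varepsilon/8}$.
\end{proof}

\section{Conclusion}
For any fixed number of levels, the accuracy of ISCB can follow any finite curve to any given tolerance, even on planar data with little label noise and with abundant samples and measurements. A theorem asserting that iteration helps, or merely does no harm, must therefore restrict the data or change the method. The examples point to one relevant restriction. The prediction rule can rely on a direction in which the scores barely vary, and the next set of random hyperplanes then barely sees that direction.

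Two cases remain open. Theorem~\ref{thm:two} controls only one application and the best linear rule, and we do not know which accuracy curves occur with two classes. We also have not analyzed the variant in \cite[Section 4]{MN} that keeps the levels separate, except for $L=1$, where it coincides with ISCB.

\appendix
\section{Detailed calculations for Section~\ref{sec:theory}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
For a gap with parameters $t$, $\sigma_l$, $\delta^{(b)}$ and $\lambda=2^b\kappa$, write $y^+-y^-=\delta^{(b)}\Gamma_n(t,l)$. By \eqref{eq:y}, $\Gamma_n$ and its $t$-derivative converge uniformly to those of
\[
\Gamma(t,l)=\frac{c_0}{t(1-t)}\bigl((2t-1)\bar A(\sigma_l)-\rho\sigma_l\bigr).
\]
So $|\partial_t\Gamma_n|\le C_1$ for large $n$, where $C_1$ depends only on $H,L,q$. For each $t$, the sum $\sum_{l=1}^H\Gamma_n(t,l)$ lies in $V$ and is fixed by cyclic shifts of the common classes. It is therefore exactly zero.

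We first solve the limiting recurrence. Put $s=(l-g)\bmod H$ and $\omega_s=(H-1)/2-s$. Then $\sigma_l(g)=\omega_s$ and $\bar A_g(\sigma_l)=\omega_s^2-(H^2-1)/12$. For $0\le s\le H$,
\[
\sum_{j=0}^{s-1}\omega_j=\frac{s(H-s)}2,\qquad
\sum_{j=0}^{s-1}\Bigl(\omega_j^2-\frac{H^2-1}{12}\Bigr)=\frac{s(H-s)(H-2s)}6 .
\]
Let $R_l(t)\in V$ be obtained by subtracting the mean from the $H$ numbers
\[
-\frac{c_0\,s(H-s)}{t(1-t)}\Bigl(\frac\rho2-\frac{(2t-1)(H-2s)}6\Bigr),\qquad g=1,\dots,H.
\]
This expression vanishes at both $s=0$ and $s=H$, so the two identities give $R_{l+1}(t)-R_l(t)=\Gamma(t,l)$ for all $l$. For $1\le s\le H-1$, the bracket is at least $\rho/2-(H-2)/6>0$. So entry $l$ of $R_l(t)$ exceeds all other common entries by a constant $c_2>0$ that depends only on $H,L,q$.

Fix $t_b\in I_b$, put $Z_{b,1}=\delta^{(b)}R_1(t_b)$, and define the other $Z_{b,l}$ by the required differences. Over $H$ consecutive gaps, $t$ varies by at most $H/(Jn)$, so the values of $\Gamma_n$ sum to a vector of norm at most $C_1H^2/(Jn)$. There are at most $n/H$ such cycles. Each of the fewer than $H$ remaining steps differs from $\Gamma(t_b,\cdot)$ by at most $C_1/J+o(1)$. Hence
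\[
\bigl|Z_{b,l}/\delta^{(b)}-R_l(t_b)\bigr|\le2C_1H/J+o(1).
\]
This is less than $c_2/4$ if $J>8C_1H/c_2$ and $n$ is large. Since $\delta^{(b)}\asymp1/n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We begin with a variance bound. Let $f_\tau$ be a vector that depends only on the hyperplanes in $\tau$, through a fixed symmetric function for each level. Given the index sets of the tuples, the mean of $\frac1{Lm}\sum_\tau f_\tau$ is a constant, and terms with disjoint index sets are independent. Two independently drawn index sets intersect with probability at most $L^2/m$. The variance of the average is therefore
\begin{equation}\label{eq:var}
O\bigl(m^{-1}\max_\tau\E|f_\tau|^2\bigr).
\end{equation}

On the hyperplanes that cross some gap, the sampling distribution has density $(\chi_k/\pi)e^{-\xi_0^2/2}$ with respect to $\nu$. So a hyperplane crosses gap $i$ with probability at most $|v_i|$. This gives the last assertion of (d), because two atoms that are never separated have equal scores. Admissibility gives $|\xi_0|\le n^{-6}|\xi|$ for every crossing hyperplane. Replacing the density by $\chi_k/\pi$ thus changes the measure on hyperplanes crossing gap $i$ by $O(n^{-12}|v_i|)$ in total variation.

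Let $W$ be the fraction of tuples that contain a crossing hyperplane, so that $\E W=O(D)$. Put $\cE=\{W\le\E W+m^{-1/3}\}$. By \eqref{eq:var} and Chebyshev's inequality, $\cE$ fails with probability $O(m^{-1/3})$. Every other tuple contributes $\hat\varphi$ to every score, so $|\tilde r_k(x_j)-\hat\varphi|=O(W)$. This proves (a). For large $m$ it also shows that, on $\cE$, all scores lie within $O(n^{-6})$ of $\varphi_*$, as does $\hat\varphi$. Any two such vectors satisfy
\begin{equation}\label{eq:linearize}
z(r)-z(r')=\Pi(r-r')+O(n^{-6}|r-r'|).
\end{equation}

For (b) and (d), let $f_\tau$ be the difference between the contributions of $\tau$ to the scores of atoms $i$ and $i-1$. It is bounded, and it vanishes unless a hyperplane of $\tau$ crosses gap $i$. So $\E|f_\tau|$ and $\E|f_\tau|^2$ are $O(|v_i|)$. With probability $O(D|v_i|)$, one hyperplane of $\tau$ crosses gap $i$ and another crosses some gap. Outside this event, a nonzero $f_\tau$ equals $\varphi(\hat\mu(S_i))-\varphi(\hat\mu(S_{i-1}))$ for the unique crossing hyperplane. Every atom has mass at least $c/n$, so replacing $\hat\mu$ by $\mu^\circ$ changes this difference by $O(n\beta)$. A tuple of level $\ell$ therefore satisfies
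\[
\E\,\Pi f_\tau=\frac{\ell\chi_k}\pi\int\Pi\bigl(\varphi(\mu^\circ(S_i))-\varphi(\mu^\circ(S_{i-1}))\bigr)\,d\nu+O(n^{-6}|v_i|).
\]
The same identity holds with norms inside the expectation and the integral. The average of $\ell$ over the levels is $(L+1)/2$, which produces the constant in $\Phi$. The version with norms, together with \eqref{eq:linearize} and the triangle inequality, gives (d). By \eqref{eq:var}, the average of the $f_\tau$ is within $n^{-6}|v_i|$ of its mean outside an event of probability $C_n/(m|v_i|)$. With \eqref{eq:linearize}, this gives (b).

For (c), let $f_\tau$ be the contribution of $\tau$ to the score of atom $j$, minus $\hat\varphi$. It vanishes unless $\tau$ contains a crossing hyperplane, which has probability $O(D)$. Two crossing hyperplanes occur with probability $O(D^2)$. Since $\Pi\varphi_*=0$, the same calculation with $D$ in place of $|v_i|$ gives (c).
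\end{proof}

\end{document}
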